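# The Value of Feedback in Scheduling Polynomial Sensors for Gaussian Process Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more can be learned about a Gaussian process when its sensors are chosen online, from past measurements, instead of in advance. For linear sensors with Gaussian noise, feedback gains nothing. We consider sensors that are polynomials of degree at most $d$ in the state, with independent Gaussian noise, where $s$ of $m$ sensors are active at each step. We prove that the worst-case ratio between the entropy reductions of the best feedback policy and the best fixed schedule is $(1+\frac1d\log\frac ms)^{d-1}$, up to a factor $2^{O(d)}$. The upper bound does not depend on the horizon, the state dimension or the noise levels, and the greedy schedule computed with exact entropies achieves it. In addition, two sparsity patterns that are interchangeable for evaluating Gaussian entropies behave differently under feedback. For fixed $d\ge2$ and one scalar reading per step, the worst-case ratio is $\Theta(\log^{d-1}m)$ when the inverse covariance of the batch state is block tri-diagonal, and $\Theta(1)$ when the covariance itself is.

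## I. Introduction

Many sensors are polynomial functions of the state they observe. Examples include squared ranges in localization, intensities in imaging, and power flows in electrical networks. When only a few sensors can be active at a time, a designer must decide whether to fix their schedule beforehand or revise it as data arrive. The decision is difficult because:

- the quality of a nonlinear sensor depends on the unknown state, so early measurements can reveal which sensors will be useful later;
- the process correlates measurements across time, so the steps cannot be studied separately;
- the posterior is generally non-Gaussian and may be multimodal, so no Riccati recursion describes the best feedback policy.

Tzoumas, Atanasov, Jadbabaie and Pappas [1] proved that, for nonlinear sensors, a greedy schedule achieves half the entropy reduction of the best *fixed* schedule. However, their implementation for Gaussian processes [1, Appendix D] re-linearizes the sensors at each step around an estimate computed from the measurements received so far. It is therefore a feedback policy, and feedback policies can outperform every fixed schedule. This suggests the following problem.

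**Problem 1.** *A Gaussian process is observed at $K$ times by $m$ nonlinear sensors, at most $s_k$ of which are active at time $k$. By what factor can choosing the sensors online increase the information gained about the trajectory?*

For linear Gaussian models the factor is $1$, since the posterior covariance does not depend on the measured values [2]. For general models, Williams [3] showed that greedy selection with feedback achieves half the value of the best fixed schedule, but has no such guarantee against the best feedback policy. Constant adaptivity gaps are known in stochastic submodular maximization [4], [5], under the assumption that the items have independent outcomes. That assumption fails for sensors of a common process. Krause and Guestrin [6] bound the benefit of feedback for point observations of a Gaussian process additively, by the entropy of its unknown kernel parameters. Chen et al. [7] compare greedy and optimal feedback policies in discrete models, with a bound that depends on the noise. We know of no earlier bound for nonlinear sensors of a Gaussian process that is sublinear in $m$ and uniform in the horizon, dimension and noise, even for quadratic sensors.

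**Main contributions:** Let the sensors be polynomials of degree at most $d$ with independent Gaussian noise, and let $L=\log(m/\min_k s_k)$.

1. We prove that no feedback policy gains more than $C^d(1+L/d)^{d-1}$ times the information of the greedy schedule of [1], computed with exact entropies. Here $C$ is an absolute constant.
2. We prove that this is optimal among all fixed schedules, up to a factor $2^{O(d)}$. The lower bound holds for scalar sensors and a block tri-diagonal inverse covariance.
3. For fixed $d\ge 2$, a block tri-diagonal covariance, and at most $Q$ scalar readings per step, we improve the factor to $O(\min\{Q,1+L\}^{d-1})$. This order is attained with one active sensor per step.

**Technical contributions:**

1. *Prediction from weakly correlated trajectories.* We interpolate a sensor's output on the true trajectory from its outputs on auxiliary trajectories that are almost independent of the true one. A policy can hardly bias the auxiliary trajectories, and a median of three predictions controls the rare cases in which it does. This adapts the random self-reduction and self-correction of polynomials [8], [9] to mutual information.
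2. *Removal of one degree.* Interpolation alone gives the exponent $d$. We reveal noisy copies of the trajectory, which costs only a constant fraction of the policy's information and cancels the leading term of every sensor. This gives the optimal exponent $d-1$.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $x_{1:K}=(x_1,\dots,x_K)$. Entropy, mutual information, relative entropy and covariance are $\mathbb H$, $\mathbb I$, $D(\cdot\|\cdot)$ and $\Sigma(\cdot)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. A *standard* vector has law $\mathcal N(0,I)$. Logarithms are natural unless a base is shown.

## II. Problem Formulation

We use the Gaussian setting of [1], without linearizing the sensors.

**System Model.** The states $x_1,\dots,x_K\in\mathbb R^n$ are jointly Gaussian, with arbitrary mean and covariance.

**Measurement Model.** If sensor $i\in[m]$ is active at time $k$, it returns the scalar or vector
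$$z_{i,k}=g_i(x_k)+v_{i,k}.$$

**Assumption 1.** Each component of each $g_i$ is a polynomial of degree at most $d$. The noises $v_{i,k}$ are centered Gaussian with positive definite covariances, and are independent of each other and of $x_{1:K}$.

**Sensor Scheduling Model.** Budgets $1\le s_k\le m$ are given, and $y_k$ denotes the readings of the sensors active at time $k$.

- A *schedule* $\mathcal S$ consists of fixed sets $\mathcal S_k\subseteq[m]$ with $|\mathcal S_k|\le s_k$. We identify it with a set of sensor–time pairs. Its value is $F(\mathcal S)=\mathbb I(x_{1:K};y_{1:K})$.
- A *policy* chooses $\mathcal A_k\subseteq[m]$, with $|\mathcal A_k|\le s_k$, as a measurable function of the history $T_{k-1}=(\mathcal A_1,y_1,\dots,\mathcal A_{k-1},y_{k-1})$. Its value is $G=\mathbb I(x_{1:K};T_K)$.

When $\Sigma(x_{1:K})\succ0$, each value is $\mathbb H(x_{1:K})$ minus the conditional entropy of $x_{1:K}$ given the data. Randomized policies need no separate treatment, since we can condition on their random seed.

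**Problem 1 (Value of Feedback).** *Let $\mathrm{OL}>0$ be the largest value of a schedule, and $\mathrm{CL}$ the supremum of the values of policies. Determine the worst case of $\mathrm{CL}/\mathrm{OL}$ in terms of $d$ and*
$$L=\log\frac{m}{\min_k s_k}.$$

Two standard observations delimit the answer.

**Proposition 1.** *We have $\mathrm{OL}\le\mathrm{CL}\le e^L\,\mathrm{OL}$. If $d=1$, then $\mathrm{CL}=\mathrm{OL}$.*

*Proof.* Every schedule is a policy. No policy exceeds the finite value $F_{\rm all}$ of reading all sensors. A uniformly random schedule that fills its budgets contains each pair with probability at least $e^{-L}$, so by submodularity its expected value is at least $e^{-L}F_{\rm all}$. If $d=1$, the posterior is Gaussian with a covariance determined by the chosen sets [2]. Hence $G=\mathbb E F(\mathcal A_{1:K})\le \mathrm{OL}$. ∎

## III. Main Results

We first compare the greedy schedule with all policies, then show that the comparison is optimal, and finally study the effect of sparsity. Assumption 1 holds throughout.

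> **Algorithm 1** (greedy schedule of [1]).
> Start with $\mathcal S=\emptyset$. For $k=1,\dots,K$, repeat $s_k$ times: add to $\mathcal S$ a pair $(i,k)\notin\mathcal S$ that maximizes $F(\mathcal S\cup\{(i,k)\})$.

**Theorem 1.** *There is an absolute constant $C$ such that the schedule $\mathcal S$ returned by Algorithm 1 satisfies*
$$\mathrm{CL}\le C^d\left(1+\frac Ld\right)^{d-1}F(\mathcal S).$$

*Proof.* See Appendix B. ∎

*Scope of Theorem 1:* The factor does not involve $K$, $n$, the covariance of the process, the noise levels, or the sensors' coefficients and output dimensions. For quadratic sensors it is $O(1+L)$. For fixed $d$, it is constant whenever a constant fraction of the sensors is active at every step.

**Remark 1.** Algorithm 1 uses exact values of $F$, as does the approximation guarantee of [1]. We make no claim about the cost of evaluating $F$. Any other schedule of value at least $\beta\,\mathrm{OL}$ inherits Theorem 1 with an extra factor $1/\beta$. The constant $C$ in our proof is large and has not been optimized.

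**Theorem 2.** *Let $d\ge2$ and $s_k=s$ for all $k$. Consider the instances, of any horizon, with scalar sensors, $n\le1+\log_2(m/s)$, and a stationary process for which $\Sigma(x_{1:K})^{-1}$ is block tri-diagonal. Over these instances,*
$$\sup\frac{\mathrm{CL}}{\mathrm{OL}}\ge 4^{1-d}\left(1+\frac Ld\right)^{d-1}.$$

*Proof.* See Appendix C. ∎

*Origin of the exponent $d-1$:* In the examples, each sensor multiplies a fresh signal by the $(d-1)$-th power of a slowly varying Gaussian gain. A policy can find a gain of order $\sqrt L$, which raises the received power by a factor of order $L^{d-1}$. Theorem 1 shows that, for fixed $d$, no other use of feedback does better by more than a constant factor. When $d$ is a suitable multiple of $L$, the same examples have ratio $(m/s)^{\Omega(1)}$. Thus smoothness alone cannot give a polylogarithmic bound.

*Sparsity and feedback:* In [1], the linearized entropy can be evaluated in time linear in $K$ if either $\Sigma(x_{1:K})$ or its inverse is block tri-diagonal. By Theorem 2, a sparse inverse does not reduce the worst-case value of feedback. A sparse covariance can.

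**Theorem 3.** *Let $d\ge2$. Suppose that $\Sigma(x_{1:K})$ is block tri-diagonal, and that every admissible sensor set returns at most $Q$ scalars per step. There are constants $c_d,C_d>0$, depending only on $d$, such that:*

1. *Every such instance satisfies $\mathrm{CL}\le C_d\min\{Q,1+L\}^{d-1}\,\mathrm{OL}$.*
2. *For all $m$ and $Q$, some such instance with $s_k=1$ for all $k$ satisfies $\mathrm{CL}\ge c_d\min\{Q,1+L\}^{d-1}\,\mathrm{OL}>0$.*

*Proof.* See Appendix D. ∎

The reason is that, with a tri-diagonal covariance, a policy knows no more about $x_k$ than it learned at step $k-1$. It therefore cannot accumulate knowledge about which sensor is best.

**Corollary 1.** *Fix $d\ge2$, and let one of $m\ge2$ scalar sensors be active at each step. The worst case of $\mathrm{CL}/\mathrm{OL}$, over all horizons and state dimensions, is:*

- *$\Theta(\log^{d-1}m)$ when $\Sigma(x_{1:K})^{-1}$ is block tri-diagonal;*
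- *$\Theta(1)$ when $\Sigma(x_{1:K})$ is block tri-diagonal.*

## IV. Conclusion

For polynomial sensors of a Gaussian process in Gaussian noise, we determined the worst-case value of feedback up to a factor that depends only on the degree. The greedy fixed schedule attains the optimal order. A tri-diagonal covariance limits the value of feedback when few scalars are read per step, whereas a tri-diagonal inverse covariance does not. Two questions remain open: the leading constant as $m/s\to\infty$, and the correct order when the state dimension is much smaller than $\log(m/s)$.

## Appendix A: Preliminaries

We use the chain rule, data processing, and the following facts. For (F1)–(F4), see [10].

- **(F1)** For any kernel $R$, $\mathbb I(U;Y\mid W)\le\mathbb E\,D(P_{Y|U,W}\|R_W)$. In particular, $\mathbb I(U;U+Z)\le\frac12\mathbb E|U|^2$ for an independent standard $Z$.
- **(F2)** If several observations are conditionally independent given $U$, their information about $U$ is subadditive, and conditioning on some of them cannot increase the information in another.
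- **(F3)** $\log\int e^f d\nu=\max_{\nu'}\{\int f\,d\nu'-D(\nu'\|\nu)\}$.
- **(F4)** Mutual information is lower semicontinuous under weak convergence of the joint law.
- **(F5)** (Hypercontractivity [11].) Let $X'=\rho X+\sqrt{1-\rho^2}\,V$, with $X,V$ independent and standard. If $q\ge1$ and $\rho^2\le1/(2q-1)$, then $\|\mathbb E[u(X')\mid X]\|_{2q}\le\|u(X)\|_2$. Also, a polynomial $P$ of degree at most $l$ satisfies $\|P(X)\|_p\le C_l\,p^{l/2}\|P(X)\|_1$ for $p\ge1$.
- **(F6)** (Carbery–Wright [12].) If such a $P$ is nonzero, then $\mathbb P(|P(X)|\le\epsilon\|P(X)\|_1)\le C_l\,\epsilon^{1/l}$.
- **(F7)** If $\mathbb E|U|^2<\infty$ and $Z$ is independent and standard, then $\mathbb E|U-\mathbb E[U\mid U+Z]|^2\le2\,\mathbb I(U;U+Z)$. This follows from the I-MMSE identity [13], because the estimation error decreases with the signal-to-noise ratio.

The first lemma is a case of the Gaussian strong data processing inequality [14].

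**Lemma 1.** *Let $X$ and $V$ be standard, with $V$ independent of $(X,T)$. If $\Xi=N^{-1/2}X+(1-1/N)^{1/2}V$ for a positive integer $N$, then $\mathbb I(\Xi;T)\le\mathbb I(X;T)/N$.*

*Proof.* Write $X=N^{-1/2}\sum_{j=1}^N\Xi_j$, where the $\Xi_j$ are independent and standard, and $\Xi_{1:N}$ is conditionally independent of $T$ given $X$. Each $(\Xi_j,T)$ has the law of $(\Xi,T)$. Independence gives $\sum_j\mathbb I(\Xi_j;T)\le\mathbb I(\Xi_{1:N};T)=\mathbb I(X;T)$. ∎

We measure how well a probability law $\nu$ predicts a vector $h$ by the nonnegative cost
$$\psi_\nu(h)=-\log\int e^{-|h-u|^2/2}\,d\nu(u)=\min_{\nu'}\Big\{D(\nu'\|\nu)+\tfrac12\int|h-u|^2d\nu'(u)\Big\}.\tag{1}$$
The equality is (F3). Bounds on mutual information by costs of this type go back to Haussler and Opper [15].

**Lemma 2.** *The cost has the following properties.*

*(a) $D\big(\mathcal N(h,I)\,\|\,\nu*\mathcal N(0,I)\big)\le\psi_\nu(h)$.*

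*(b) If $U\sim\nu$ has a finite second moment and $Z$ is independent and standard, then $\mathbb E\psi_\nu(U)\le3\,\mathbb I(U;U+Z)$.*

*(c) If $U_i\sim\nu_i$ are independent and $\nu$ is the law of $h_0+\sum_ic_iU_i$, then*
$$\psi_\nu\Big(h_0+\sum_ic_ih_i\Big)\le\max\Big\{1,\sum_ic_i^2\Big\}\sum_i\psi_{\nu_i}(h_i).$$

*(d) If $U_j\sim\nu_j$, $j=1,2,3$, are independent and $\nu$ is the law of their coordinatewise median, then*
$$\psi_\nu(h)\le\sum_{j<j'}\sqrt{\psi_{\nu_j}(h)\,\psi_{\nu_{j'}}(h)}.$$

*Proof.* (a) Compare two laws of a pair $(u,y)$. In the first, $u\sim\nu'$ and, independently, $y\sim\mathcal N(h,I)$. In the second, $u\sim\nu$ and $y\mid u\sim\mathcal N(u,I)$. Their relative entropy is the objective in (1), and it bounds that of their $y$-marginals.

(b) In (1), take $\nu'$ to be the posterior of $U$ given $U+Z$, and average. The first term becomes $\mathbb I(U;U+Z)$ and the second becomes $\mathbb E|U-\mathbb E[U\mid U+Z]|^2$. Apply (F7).

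(c) Take the product of the minimizers in (1) for the $\psi_{\nu_i}(h_i)$, and let $\nu'$ be its image under $(u_i)\mapsto h_0+\sum_i c_iu_i$. Bound the first term of (1) by data processing and the second by Cauchy–Schwarz.

(d) The median of three numbers lies between any two of them. Hence the coordinatewise median $U$ satisfies $|U-h|^2\le|U_j-h|^2+|U_{j'}-h|^2$ for all $j\ne j'$. By independence, $\psi_\nu(h)$ is at most the sum of the two smallest costs. Finally, $a+b\le\sqrt{ac}+\sqrt{bc}$ when $0\le a\le b\le c$. ∎

## Appendix B: Proof of Theorem 1

Write $x_{1:K}$ as an affine function of a standard vector $X$, and whiten the noises. Each sensor–time pair $e$ then returns $g_e(X)$ plus standard noise, where $g_e$ has degree at most $d$. These changes preserve all values.

Let $Y_{\mathcal S}$ be the readings of the greedy schedule. Let $\Delta_k$ be the increase of $F$ during time $k$ of Algorithm 1, so that $\sum_k\Delta_k=F(\mathcal S)$. For a reading $Y'_e$ of the pair $e$ with fresh noise, put $\delta_e=\mathbb I(X;Y'_e\mid Y_{\mathcal S})$.

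**Lemma 3.** *We have $\sum_{e\in\mathcal S}\delta_e\le F(\mathcal S)$, and $\delta_e\le\Delta_k/s_k$ for every $e=(i,k)\notin\mathcal S$.*

*Proof.* By (F2), $\delta_e$ is at most the marginal gain of $e$ at any moment when $e$ had not yet been selected. For $e\in\mathcal S$, use the moment of its selection. A pair $(i,k)\notin\mathcal S$ was available at all $s_k$ selections of time $k$, so $\delta_e$ is at most each of those $s_k$ gains. ∎

**Lemma 4 (Interpolation).** *Let $0<\rho\le1$. There are real numbers $c_i$ and angles $\theta_i$, $i\in[2d+2]$, with $|\sin\theta_i|\le\rho$ and $\sum_i|c_i|\le3\cdot27^d\rho^{1-d}$, such that every polynomial map $g$ of degree at most $d$ satisfies, for all $x$ and $v$,*
$$g(x)=2^d\,g\Big(\tfrac12x+\tfrac{\sqrt3}2v\Big)+\sum_ic_i\,g(x\sin\theta_i+v\cos\theta_i).\tag2$$

*Proof.* Let $P(\theta)=g(x\sin\theta+v\cos\theta)$. Multiplying its homogeneous terms by powers of $\sin^2\theta+\cos^2\theta$ gives
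$$P(\theta)=\sum_{j=0}^d\alpha_j\sin^j\theta\cos^{d-j}\theta+\sum_{j=0}^{d-1}\beta_j\sin^j\theta\cos^{d-1-j}\theta.$$
The coefficient $\alpha_d$ cancels from the difference we need:
$$P(\tfrac\pi2)-2^dP(\tfrac\pi6)=\beta_{d-1}-\sum_{j<d}3^{(d-j)/2}\alpha_j-2\sum_{j<d}3^{(d-1-j)/2}\beta_j.\tag3$$
For $\theta=\arctan t$, we have
$$\begin{aligned}\textstyle\sum_j\alpha_jt^j&=\tfrac12(1+t^2)^{d/2}\big[P(\theta)+(-1)^dP(\theta+\pi)\big],\\ \textstyle\sum_j\beta_jt^j&=\tfrac12(1+t^2)^{(d-1)/2}\big[P(\theta)-(-1)^dP(\theta+\pi)\big].\end{aligned}$$
Interpolate both polynomials at $t=\rho l/d$, $l=0,\dots,d$. This expresses (3) through the values of $P$ at $2d+2$ angles, each with $|\sin\theta|\le\rho$. The coefficients do not depend on $g$, $x$ or $v$.

In the variable $t/\rho$, the absolute coefficients of all the Lagrange basis polynomials sum to at most
$$\sum_{l=0}^d\frac{2^dd^d}{l!\,(d-l)!}\le(4e)^d.$$
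Only powers $j\le d-1$ occur in (3), so returning to the variable $t$ costs at most $\rho^{1-d}$. The weights in (3) are at most $3^{d/2}$ for the $\alpha_j$ and $2\cdot3^{d/2}$ for the $\beta_j$. Since $1+t^2\le2$, we obtain $\sum_i|c_i|\le3(4e\sqrt6)^d\rho^{1-d}$, and $4e\sqrt6<27$. ∎

*Proof of Theorem 1.* Fix a policy, with final history $T=T_K$ and value $G$. Set
$$q=1+L/d,\qquad\rho^{-2}=2q-1,\qquad B=9\cdot729^d\,(1+2L/d)^{d-1}.$$
The coefficients of Lemma 4 satisfy $\max\{1,\sum_ic_i^2\}\le B$.

*Step 1: Side information.* Let $V=(V_1,V_2,V_3)$ consist of independent standard vectors, independent of $(X,T)$. For $j\in[3]$ and $i\in[2d+2]$, define the standard vectors
$$\Xi_j=\tfrac12X+\tfrac{\sqrt3}2V_j,\qquad X_{ji}=X\sin\theta_i+V_j\cos\theta_i.$$
Let $W_{ji}$ be the readings of $\mathcal S$ on $X_{ji}$, with fresh noise. Write $\Xi$ and $W$ for the two collections. They serve only the analysis and are not seen by the policy. In particular, $T$ is conditionally independent of $(V,W)$ given $X$.

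The sum of the $\Xi_j$ is $\frac32(X+\bar V)$, where $\bar V$ is standard. Their differences are independent of $(X,\bar V,T)$. Lemma 1 with $N=2$ therefore gives $\mathbb I(\Xi;T)\le G/2$.

Since $\Xi$ is a function of $(X,V)$, (F2) gives
$$\mathbb I(X,V;W\mid\Xi)\le\mathbb I(X,V;W)\le6(d+1)F(\mathcal S).$$
By the chain rule,
$$G\le\mathbb I(\Xi;T)+\mathbb I(X,V;W\mid\Xi)+\mathbb I(X,V;T\mid\Xi,W).$$
Consequently,
$$G/2\le6(d+1)F(\mathcal S)+\mathbb I(X,V;T\mid\Xi,W).\tag4$$

*Step 2: Predicting each sensor.* Let $\mu_{e,w}$ be the law of $g_e(X)$ given $Y_{\mathcal S}=w$, and define
$$\varphi_e(x,w)=\psi_{\mu_{e,w}}(g_e(x)),\qquad u_e(x)=\mathbb E\big[\sqrt{\varphi_e(X,Y_{\mathcal S})}\,\big|\,X=x\big].$$
Jensen's inequality and Lemma 2(b), applied conditionally on $Y_{\mathcal S}$, give $\|u_e(X)\|_2^2\le3\delta_e$.

Given $(\Xi,W)$, let $\nu_{e,j}$ be the law of $2^dg_e(\Xi_j)+\sum_ic_iU_i$, where the $U_i\sim\mu_{e,W_{ji}}$ are independent. By (2) and Lemma 2(c),
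$$\psi_{\nu_{e,j}}(g_e(X))\le B\sum_i\varphi_e(X_{ji},W_{ji}).$$
Combine $\nu_{e,1},\nu_{e,2},\nu_{e,3}$ into $\nu_e$ by Lemma 2(d). The law $\nu_e$ depends only on $(\Xi,W)$. Put
$$\Psi_e(X)=\mathbb E[\psi_{\nu_e}(g_e(X))\mid X].$$
Given $X$, the three costs $\psi_{\nu_{e,j}}(g_e(X))$ are independent and identically distributed. Hence
$$\Psi_e(X)\le3\Big(\mathbb E\big[\sqrt{\psi_{\nu_{e,1}}(g_e(X))}\,\big|\,X\big]\Big)^2\le3B\Big(\sum_i\mathbb E[u_e(X_{1i})\mid X]\Big)^2.$$
The correlation of each $X_{1i}$ with $X$ is at most $\rho$ in absolute value. By (F5) and the triangle inequality in $L^{2q}$,
$$\|\Psi_e(X)\|_q\le\Gamma\delta_e,\qquad\Gamma=36(d+1)^2B.\tag5$$

*Step 3: Summing over the policy's choices.* Given $(X,V,W,T_{k-1})$, the readings at time $k$ are independent with laws $\mathcal N(g_e(X),I)$, $e\in\mathcal A_k$. Apply the chain rule over $k$, then (F1) with the product of the laws $\nu_e*\mathcal N(0,I)$, and then Lemma 2(a):
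$$\mathbb I(X,V;T\mid\Xi,W)\le\mathbb E\sum_k\sum_{e\in\mathcal A_k}\psi_{\nu_e}(g_e(X))=\mathbb E\sum_k\sum_{e\in\mathcal A_k}\Psi_e(X).$$
The equality uses the conditional independence noted in Step 1.

By (5) and Lemma 3, the pairs in $\mathcal S$ contribute at most $\Gamma F(\mathcal S)$. For the other pairs at time $k$, the inequalities of Hölder and Jensen give
$$\mathbb E\sum_{e\in\mathcal A_k\setminus\mathcal S}\Psi_e\le s_k^{1-1/q}\Big(\sum_{i\notin\mathcal S_k}\mathbb E\Psi_{(i,k)}^q\Big)^{1/q}\le\Big(\frac m{s_k}\Big)^{1/q}\Gamma\Delta_k\le \exp(d)\,\Gamma\Delta_k.$$
Substituting in (4) yields
$$G\le\big[12(d+1)+2(1+\exp(d))\,\Gamma\big]F(\mathcal S)\le C^d(1+L/d)^{d-1}F(\mathcal S).\qquad∎$$

## Appendix C: Proof of Theorem 2

Let $r=d-1$ and $\ell=\lfloor\log_2(m/s)\rfloor$. Since $1+L/d\le2+\ell/r\le4\max\{1,2\ell/(\pi r)\}$ and $\mathrm{CL}\ge\mathrm{OL}$, it suffices to prove, for $\ell\ge1$, that
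$$\sup\frac{\mathrm{CL}}{\mathrm{OL}}\ge\Big(\frac{2\ell}{\pi r}\Big)^r.\tag6$$

Let $x_k=(\xi,w_k)$, where $\xi\in\mathbb R^\ell$ and $w_1,\dots,w_K\in\mathbb R$ are independent and standard. For each $\sigma\in\{\pm1\}^\ell$, provide $s$ copies of the sensor
$$g_\sigma(\xi,w)=\epsilon\,a_\sigma^r\,w,\qquad a_\sigma=\langle\sigma,\xi\rangle/\sqrt\ell,$$
with unit noise. The remaining sensors are zero. Each $a_\sigma$ is standard, and $(2r-1)!!\le r^r$ by the arithmetic–geometric mean inequality. Hence (F1) gives
$$\mathrm{OL}\le\tfrac12Ks\epsilon^2r^r.\tag7$$

Consider the policy that first tests each $\sigma$ for $N$ steps. It selects the $\hat\sigma$ whose readings have the largest mean square, and then always uses the $s$ copies of $\hat\sigma$. Each step after the tests contributes at least $\mathbb I(w_k;y_k\mid\xi,T_{k-1})$, so
$$G\ge\tfrac12(K-2^\ell N)\,\mathbb E\log(1+s\epsilon^2a_{\hat\sigma}^{2r}).\tag8$$

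Given $\xi$, the test readings of $\sigma$ are independent and centered, with variance $1+\epsilon^2a_\sigma^{2r}$. Therefore $|a_{\hat\sigma}|$ converges in probability, as $N\to\infty$, to $\max_\sigma|a_\sigma|=\sum_j|\xi_j|/\sqrt\ell$. Divide (8) by (7), and let $K\to\infty$, $N\to\infty$ and $\epsilon\to0$, in this order. By Fatou's lemma and Jensen's inequality, the limit inferior is at least
$$r^{-r}\,\mathbb E\Big(\sum_j|\xi_j|/\sqrt\ell\Big)^{2r}\ge\Big(\frac{2\ell}{\pi r}\Big)^r.$$

It remains to make the covariance invertible. For fixed $K,N,\epsilon$, replace the constant $\xi$ by a stationary first-order autoregression with standard marginals, started at $\xi$, with coefficient $\lambda<1$. Then $\Sigma(x_{1:K})^{-1}$ exists and is block tri-diagonal, and (7) is unchanged. Ties in the selection of $\hat\sigma$ have probability zero, so $(x_{1:K},T_K)$ converges almost surely to its earlier value as $\lambda\uparrow1$. By (F4), (8) holds in the limit inferior. This proves (6). ∎

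## Appendix D: Proof of Theorem 3

Let $r=d-1\ge1$. In this appendix, constants depend only on $d$.

**Lemma 5.** *Let $g$ be a polynomial map of degree at most $d$ with values in $\mathbb R^Q$. Let $X,V,Z$ be independent and standard, and suppose $\mathbb Eg(X)=0$. Put*
$$\tau=\mathbb E|g(X)|^2,\qquad\Xi=\tfrac12X+\tfrac{\sqrt3}2V,\qquad h=g(X)-2^dg(\Xi).$$

*(a) $\log(1+\tau)\le C\,\mathbb I(X;g(X)+Z)$.*

*(b) There is a law $\nu$ on $\mathbb R^Q$ such that $\Psi(X)=\mathbb E[\psi_\nu(h)\mid X]$ satisfies*
$$\log\mathbb Ee^{4\Psi(X)}\le CQ^r\log(1+\tau).$$

*Proof.* We may assume $\tau>0$.

(a) Let $P=\frac12|g(X)-g(V)|^2$, so that $\mathbb EP=\tau$. Lemma 2(b) and Jensen's inequality give
$$3\,\mathbb I(X;g(X)+Z)\ge-\log\mathbb Ee^{-P}.$$
By (F5) and the Paley–Zygmund inequality, $\mathbb P(P\ge\tau/2)\ge c$. Thus $\mathbb Ee^{-P}\le1-c(1-e^{-\tau/2})$, which proves the claim for $\tau$ in any bounded range. For large $\tau$, (F6) gives
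$$\mathbb Ee^{-P}=\int_0^\infty e^{-u}\,\mathbb P(P\le u)\,du\le C\tau^{-1/(2d)},$$
which proves the claim in the remaining range.

(b) The terms of degree $d$ in $X$ cancel in $h$. Hence $H=\mathbb E[|h|^2\mid X]$ is a nonnegative polynomial in $X$ of degree at most $2r$, with mean at most $(1+2^d)^2\tau$. By the moment bound in (F5), there is $C_1\ge1$ such that $t=(H/(C_1\tau))^{1/r}$ satisfies $\mathbb Ee^t\le2$.

Set $\omega=\min\{\tau,\frac12\}$. Let $\nu$ put mass $1-\omega$ at the origin and mass $\omega2^{-j}$ on $\mathcal N(0,2^jI)$, for each $j\ge1$. A Gaussian integral gives
$$\psi_{\mathcal N(0,vI)}(h)=\frac Q2\log(1+v)+\frac{|h|^2}{2(1+v)}.$$
To bound $\psi_\nu(h)$, retain either the atom or a component with $2^j\in[u,2u]$, where $u=2+|h|^2/Q$. This gives the bounds $2\omega+|h|^2/2$ and $\log(1/\omega)+4Q\log u$. Both are concave in $|h|^2$, so
$$\Psi\le\min\Big\{2\omega+\frac H2,\ \log\frac1\omega+4Q\log\Big(2+\frac HQ\Big)\Big\}.\tag9$$

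Let $M=Q^r\log(1+\tau)$. We claim that
$$\Psi\le t/8+C(1+M).\tag{10}$$
We use $\log(1+a\tau)\le a\log(1+\tau)$ for $a\ge1$, and distinguish three cases, with $C_2$ a large constant.

- *$t\le C_2Q$.* Then $H\le C\tau Q^r$. Use the first bound in (9) if $\tau\le1$, and the second if $\tau>1$.
- *$H\le t/4$.* The first bound gives $\Psi\le1+t/8$.
- *$t>C_2Q$ and $H>t/4$.* Then $1/\tau\le4C_1t^{r-1}$, so $\log(1/\omega)\le C+r\log t$. Also, $2+H/Q\le2(1+C_1\tau Q^{r-1})(t/Q)^r$. The second bound gives $\Psi\le C'M+C'Q(1+\log(t/Q))$, with $C'$ independent of $C_2$. The last term is at most $t/8$ if $C_2$ is large enough.

By (10), $\mathbb Ee^{8\Psi}\le2e^{8C(1+M)}$, which proves (b) when $M\ge1$. If $M<1$, then $\tau\le2M$, and (9) and (F5) give $\|\Psi\|_2\le C\tau$. Therefore
$$\mathbb Ee^{4\Psi}-1\le4\,\mathbb E[\Psi e^{4\Psi}]\le4\|\Psi\|_2\,(\mathbb Ee^{8\Psi})^{1/2}\le CM.\qquad∎$$

*Proof of Part 1 of Theorem 3.* By Theorem 1, it suffices to show that every policy has $G\le CQ^r\,\mathrm{OL}$.

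Let $f_k$ be the largest value of a schedule that measures only at time $k$. The states at odd times are mutually independent, as are those at even times. Hence
$$\textstyle\sum_kf_k\le2\,\mathrm{OL}.\tag{11}$$

Define
$$G_k=\mathbb I(x_{1:K};y_k\mid T_{k-1})=\mathbb I(x_k;y_k\mid T_{k-1}),\qquad b_k=\mathbb I(x_k;T_{k-1}).$$
Then $G=\sum_kG_k$ and $b_1=0$. For $k\ge2$, the state $x_k$ is independent of $T_{k-2}$, so
$$b_k=\mathbb I(x_k;y_{k-1}\mid T_{k-2})\le G_{k-1}.\tag{12}$$

Fix $k$, and write $x_k$ as an affine function of a standard vector $X$. For each admissible set $\mathcal A$, stack its whitened and centered sensors into a map $g_{\mathcal A}$, padded with zeros to $Q$ outputs. Let $\Xi$, $\nu_{\mathcal A}$ and $\Psi_{\mathcal A}$ be given by Lemma 5, with $V$ independent of everything else. By the chain rule,
$$G_k=\mathbb I(\Xi;y_k\mid T_{k-1})+\mathbb I(X;y_k\mid\Xi,T_{k-1}).$$

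By Lemma 1 with $N=4$, the first term is at most $\mathbb I(\Xi;T_k)\le(b_k+G_k)/4$.

For the second term, apply (F1) with the law $\nu_{\mathcal A_k}*\mathcal N(0,I)$ shifted by $2^dg_{\mathcal A_k}(\Xi)$. By Lemma 2(a), the term is at most $\mathbb E\Psi_{\mathcal A_k}(X)$. Now apply (F3) to the posterior of $X$ given $T_{k-1}$, and then Lemma 5:
$$4\,\mathbb E\Psi_{\mathcal A_k}(X)\le b_k+\max_{\mathcal A}\log\mathbb Ee^{4\Psi_{\mathcal A}(X)}\le b_k+CQ^rf_k.$$

Together these give $3G_k\le2b_k+CQ^rf_k$. Summing over $k$ and using (11) and (12), we obtain $3G\le2G+2CQ^r\,\mathrm{OL}$. ∎

*Proof of Part 2 of Theorem 3.* Let $\ell=\min\{Q,\lfloor\log_2m\rfloor\}$, so that $\min\{Q,1+L\}\le\ell+2$. Since $\mathrm{CL}\ge\mathrm{OL}$, we may assume that $\ell$ exceeds any fixed constant.

Let $K=\ell^r$ and $x_k=(\xi_k,\xi_{k+1})$. Here $\xi_1\in\mathbb R^\ell$ is the all-ones vector, and $\xi_2,\xi_3,\dots$ are independent and standard. Then $\Sigma(x_{1:K})$ is block tri-diagonal. For each $\sigma\in\{\pm1\}^\ell$, provide the sensor
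$$g_\sigma(\xi,\xi')=\big(2\langle\sigma,\xi\rangle/\ell\big)^r\,\xi',$$
with standard noise. It has degree $d$ and $\ell\le Q$ outputs. The remaining sensors are zero. By (F1),
$$\mathrm{OL}\le\tfrac12\,4^r\ell\,\big(1+Kr^r\ell^{-r}\big)\le C\ell.\tag{13}$$

Consider the policy $\sigma_1=\xi_1$ and $\sigma_{k+1}=\operatorname{sign}(y_k)$. Its readings are $y_k=a_k\xi_{k+1}+v_k$, where $a_k=(2\langle\sigma_k,\xi_k\rangle/\ell)^r$ and $a_1\ge1$. Given $(\xi_{1:k},T_{k-1})$, the inner product $\langle\sigma_{k+1},\xi_{k+1}\rangle$ is a sum of $\ell$ independent terms. Each term has the absolute value of a standard Gaussian, and has mean
$$\sqrt{2/\pi}\;a_k/\sqrt{1+a_k^2}.$$
If $|a_k|\ge1$, this mean has magnitude at least $1/\sqrt\pi>1/2$. The sub-Gaussian tail bound then gives $|a_{k+1}|\ge1$, except with probability $2e^{-c\ell}$. By a union bound, for large $\ell$, all the $|a_k|$ are at least $1$ with probability at least $1/2$. Therefore
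$$G\ge\sum_k\mathbb I(\xi_{k+1};y_k\mid\xi_{1:k},T_{k-1})=\frac\ell2\sum_k\mathbb E\log(1+a_k^2)\ge\frac{\log2}4\,\ell^{\,r+1}.$$
Comparison with (13) proves the claim. To obtain a nonsingular covariance, add sufficiently small white noise to the states. The moment bound (13) changes continuously, and (F4) preserves the bound on $G$ up to a constant factor. ∎
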